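# Local Acceleration of the Memory Gradient Subspace Algorithm without Restarts, with Application to Eigenvalue Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory gradient algorithm minimizes a function over the plane spanned by the current gradient and the previous step. It underlies majorize-minimize (MM) subspace methods and the LOPCG eigensolver, and on quadratic functions it coincides with the conjugate gradient (CG) method. We prove that it keeps the CG rate on non-quadratic functions, provided that the plane search is accurate and that it starts close enough to a minimizer where the Hessian is positive definite and Lipschitz. The classical CG bound then holds at every iteration, with the condition number enlarged by a factor arbitrarily close to one. No restart is needed, and the required closeness depends neither on the dimension nor on the number of iterations. The bound survives relative gradient errors with a small sum. With high probability, it also survives centered random errors whose relative variances have a small sum. This extends to the stochastic MM memory gradient scheme with unit stepsize, if its majorant is exact to second order at the solution and its memory is discarded after an abrupt drop of the gradient. An example shows that a distant start can destroy the acceleration forever. As an application, we prove the convergence factor that Knyazev predicted for LOPCG in 2001, for starting vectors close to the eigenvector of a simple smallest eigenvalue.**

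***Index Terms*—Subspace acceleration, memory gradient, Majorization-Minimization, convergence rate, stochastic errors, LOPCG.**

## I. Introduction

Many problems in imaging, learning and scientific computing take the form

$$\text{minimize}_{x\in\mathbb R^N}\ F(x),\tag{1}$$

with $F$ smooth and $N$ large. The memory gradient method of Miele and Cantrell [13] solves (1) by successive minimizations over the plane spanned by the gradient and the last displacement. Performing this search with quadratic majorants gives the MM memory gradient algorithm (3MG) [1]. Applying it to a Rayleigh quotient gives the locally optimal preconditioned conjugate gradient method (LOPCG), which is the single-vector form of LOBPCG [10].

Fest and Chouzenoux [6] introduced a stochastic version of 3MG, called S3MG. They established its almost sure convergence under relative gradient noise, observed the benefit of the memory direction numerically, and left the rate open. The natural question is whether the memory reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number of the Hessian at the solution. To our knowledge, this has not been proved even locally, without noise and with exact plane searches. The corresponding rate for LOPCG was predicted from experiments in [10], and we know of no proof of it either.

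The fact that $F$ is almost quadratic near the solution does not settle the question. On a quadratic, CG started with a wrong memory can converge only linearly [4], [18], and in the example of Proposition 1 it is unaccelerated. One must therefore control the accumulated effect of all past errors on the memory.

In this work we do so through a family of quantities that an exact step on a quadratic leaves unchanged. They vanish at initialization, and each perturbation moves them in proportion to its size. As long as they stay below $1/4$, the objective values are exactly those of linear CG on an auxiliary operator with nearly the same condition number.

Section II describes the algorithms. Section III states the results, and Section IV proves them. Section V treats eigenvalue computation, and Section VI concludes.

## II. Proposed formulation

### A. Memory gradient scheme

Let $F$ be twice continuously differentiable on $\mathbb R^N$. Given $x_0$, let $\mathcal L$ be the connected component of $\{F\le F(x_0)\}$ that contains $x_0$. We write $r_k=\nabla F(x_k)$ and $s_k=x_{k+1}-x_k$, with $s_{-1}=0$. The gradient is observed with an error $\epsilon_k$, possibly zero, which defines

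$$g_k=r_k+\epsilon_k,\qquad S_k=\operatorname{span}\{g_k,s_{k-1}\}.\tag{2}$$

The memory gradient scheme is

$$x_{k+1}\in\operatorname{argmin}\{F(x): x\in(x_k+S_k)\cap\mathcal L\}.\tag{3}$$

It satisfies $\Pi_kr_{k+1}=0$, where $\Pi_k$ is the orthogonal projector onto $S_k$. Every sequence below is kept constant once the gradient vanishes.

### B. Stochastic MM scheme

Let $A$ be a majorant metric, that is, a measurable map to symmetric positive definite matrices such that

$$F(x+s)\le F(x)+\nabla F(x)^\top s+\tfrac12s^\top A(x)s\quad\text{for all }x,s.$$

With unit stepsize, the S3MG update of [6] is

$$x_{k+1}=x_k-D_k\big(D_k^\top A(x_k)D_k\big)^\dagger D_k^\top g_k.\tag{4}$$

We equip it with a guard of threshold $\sigma>0$:

$$D_k=\begin{cases}[-g_k\mid s_{k-1}]&\text{if }k\ge1\text{ and }\|g_k\|>\sigma\|g_{k-1}\|,\\ [-g_k]&\text{otherwise.}\end{cases}\tag{5}$$

Scheme (3) needs no guard.

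### C. Link with the Lanczos recurrence

Let $K\le\infty$ be the first index with $r_K=0$. For $k<K$, set

$$n_k=\|r_k\|,\qquad v_k=r_k/n_k,\qquad u_k=2\big(F(x_k)-F(x_{k+1})\big),$$

$$\alpha_k=n_k^2\Big(\frac1{u_k}+\frac1{u_{k-1}}\Big),\qquad \beta_k=\frac{n_kn_{k+1}}{u_k}.\tag{6}$$

Terms of index $-1$ are omitted throughout. If $K<\infty$, then $n_K=0$ and $v_K$ is any unit vector. Lemma 1 will show that $u_k>0$.

Let $T$ be the symmetric tridiagonal matrix of size $K$ with diagonal $(\alpha_k)$ and off-diagonal $(-\beta_k)$. With $H$ the Hessian at the solution, define the defect $f_k$ by

$$Hv_k=\alpha_kv_k-\beta_kv_{k+1}-\beta_{k-1}v_{k-1}+f_k.\tag{7}$$

For CG on a quadratic, $f_k=0$ and the $v_k$ are orthonormal, so $T$ is a compression of $H$ [9]. In our setting $T$ may be infinite although $N$ is finite, so global orthogonality is unavailable. The task is to locate the spectrum of $T$ without it.

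## III. Convergence analysis

### A. Assumptions

**Assumption 1.** The set $\mathcal L$ is convex and contains a stationary point $x^*$. The matrix $H=\nabla^2F(x^*)$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$, and $\|\nabla^2F(x)-H\|\le M\|x-x^*\|$ on $\mathcal L$.

We set $\kappa=L/\mu$, $\Delta_k=F(x_k)-F(x^*)$ and, for $\tau\in(0,1]$,

$$\zeta=\frac{M\sqrt{\Delta_0}}{\mu^{3/2}},\qquad \rho_\tau=\frac{\sqrt{(1+\tau)\kappa}-1}{\sqrt{(1+\tau)\kappa}+1}.\tag{8}$$

**Assumption 2 (deterministic errors).** There are numbers $\delta_k\ge0$ such that, for every $k$,

$$x_{k+1}\in(x_k+S_k)\cap\mathcal L,\qquad \|\epsilon_k\|\le\delta_k\|r_k\|,\qquad \|\Pi_kr_{k+1}\|\le\frac{\delta_k}{\sqrt\kappa}\|r_{k+1}\|.\tag{9}$$

**Assumption 3 (random errors).** With $\mathcal F_k$ the $\sigma$-algebra generated by $\epsilon_0,\dots,\epsilon_{k-1}$, there are deterministic numbers $C_k$ such that, almost surely,

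$$\mathbb E(\epsilon_k\mid\mathcal F_k)=0,\qquad \mathbb E(\|\epsilon_k\|^2\mid\mathcal F_k)\le C_k^2\|r_k\|^2.$$

**Assumption 4 (tight majorant).** $\|A(x)-H\|\le M\|x-x^*\|$ on $\mathcal L$.

### B. Convergence results

Under Assumption 2, the total perturbation is measured by $E=\kappa\zeta+\sum_k\delta_k$. The noise-free scheme (3) corresponds to $\delta_k=0$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, if $\tau\in(0,1]$ and $E\le c\,\tau^2/\kappa$, then*

$$(\forall k\in\mathbb N)\qquad \Delta_k\le4\rho_\tau^{2k}\Delta_0.\tag{10}$$

For $\tau=0$, (10) is the classical CG bound, whose factor is optimal among first-order methods in large dimension [15]. The adaptation of CG to clustered spectra also carries over.

**Theorem 2.** *For every $\kappa\ge1$ and $d\in(0,1]$, there is $E_0(\kappa,d)>0$ with the following property. Under Assumptions 1 and 2 with $E\le E_0$, for every $k$ and every real polynomial $q$ of degree at most $k$ with $q(0)=1$,*

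$$\Delta_k\le\Delta_0\,\max\{q(\lambda)^2:\ \lambda\in\mathbb R,\ \operatorname{dist}(\lambda,\operatorname{spec}H)\le dL\}.$$

In particular, for a fixed $F$ on $\mathbb R^N$, the factor $\limsup_k\Delta_k^{1/k}$ tends to zero with $E$. It suffices to take for $q$ the powers of the normalized minimal polynomial of $H$.

For centered errors, only the squares of the noise levels need a small sum.

**Theorem 3.** *Let $\tau\in(0,1]$, and let Assumptions 1 and 3 hold. Consider either*

*(i) scheme (3), or*

*(ii) scheme (4)-(5) with $0<\sigma\le\tau/(72\kappa)$, under Assumption 4.*

*There is $\Lambda>0$, depending only on $\kappa$, $\tau$ and, in case (ii), $\sigma$, such that if $\zeta\le1/\Lambda$, then (10) holds with probability at least $1-\Lambda\sum_kC_k^2$.*

The condition on the starting point cannot be removed, even asymptotically.

**Proposition 1.** *For all $L>\mu>0$, there are a $C^\infty$ function $F$ on $\mathbb R^4$ and a point $x_0$ satisfying Assumption 1, with $\frac\mu2I\preceq\nabla^2F\preceq2LI$ everywhere, such that the noise-free scheme (3) gives*

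$$(\forall k\ge1)\qquad \frac{\Delta_{k+1}}{\Delta_k}=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}\ge1-\frac8\kappa.$$

### C. Discussion about the assumptions

Assumption 1 holds for every $x_0$ close to a local minimizer at which the Hessian is positive definite and locally Lipschitz. Global convexity is not required. Without errors, Theorem 1 applies once $\zeta\le c\tau^2/\kappa^2$. We do not claim that this power of $\kappa$ is optimal.

Assumption 2 allows an inexact plane search, for instance by the MM sub-iterations of [1] with any majorant. Its tolerance is relative to the new gradient.

Assumption 3 is the noise model of [6] with a level that depends on $k$. It allows $C_k=C(k+1)^{-a}$ for any $a>1/2$ and small $C$. For a constant level $C$, applying Theorem 3 with the noise switched off from iteration $n$ onward gives (10) for $k\le n$, with probability at least $1-\Lambda nC^2$. We make no claim for a constant level over an infinite horizon.

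Assumption 4 is used only in Theorem 3(ii). It holds for the half-quadratic majorant of $\sum_i(1+[Zx-y]_i^2)^{1/2}$ when $Zx^*=y$. It generally fails for the logistic majorant of [6].

### D. Link to existing works

The analysis in [2] places the rate of MM subspace methods between those of the gradient and full-space schemes, and does not give a $\sqrt\kappa$ dependence for 3MG. The classical fast local rates of nonlinear CG use periodic restarts [3]. Globally, nonlinear CG methods need not accelerate [5], [15], and accelerated subspace methods use differently designed search spaces [12], [14]. Inexact preconditioning of linear CG is studied in [7], [11]. CG eigensolvers are analyzed in [16], and [20] proves an accelerated rate for a different eigensolver. Proposition 1 follows the spirit of [4], [18].

Viewing a perturbed recurrence as exact CG for another matrix is an idea from the finite precision analyses of Paige [17] and Greenbaum [8]. The role of local orthogonality is developed further in [21]. The spectral enclosures of [8], [17] widen with the number of iterations, so here they would require a neighborhood that shrinks with the horizon. Ours is uniform in time.

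The conserved quantity (15) has the form of the integrals of the discrete Neumann system [19], and of a classical identity for Green functions of Jacobi operators [22]. What we add is its use as a stability estimate for optimization algorithms.

## IV. Proofs

In Sections IV-A to IV-D, we divide $F$, $\epsilon_k$ and $A$ by $L$, so that $L=1$ and $\mu=1/\kappa$. We write $\|s\|_H^2=s^\top Hs$ and $\|r\|_*^2=r^\top H^{-1}r$. Then

$$\kappa^{-1/2}\|\cdot\|\le\|\cdot\|_H\le\|\cdot\|\le\|\cdot\|_*\le\kappa^{1/2}\|\cdot\|.$$

Constants in $O(\cdot)$ are absolute.

We may assume $\zeta<1/4$. If $x\in\mathcal L$ and $M\|x-x^*\|\le\mu/2$, Taylor's formula gives $F(x)-F(x^*)\ge\mu\|x-x^*\|^2/4$. This exceeds $\Delta_0$ when $M\|x-x^*\|=\mu/2$, so the convex set $\mathcal L$ does not reach that sphere. Hence $F$ is $\mu/2$-strongly convex on $\mathcal L$, and for $x\in\mathcal L$,

$$\frac\mu4\|x-x^*\|^2\le F(x)-F(x^*)\le\frac{\|\nabla F(x)\|^2}\mu,\qquad M\|x-x^*\|\le2\zeta\mu.\tag{11}$$

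Set

$$\zeta_k=\frac M\mu\max\{\|x_k-x^*\|,\|x_{k+1}-x^*\|\}\le2\zeta,\qquad e_k=\delta_k+\zeta_k.$$

A step from $x_k\in\mathcal L$ is *admissible* if it satisfies (9) and $e_k$ is below a sufficiently small absolute constant. A *run* is a sequence of admissible steps, started anywhere in $\mathcal L$ with empty memory and indexed from zero.

### A. Local estimates

Write $h_k=\|s_k\|_H$ and $y_k=r_{k+1}-r_k$.

**Lemma 1.** *An admissible step with $r_k\neq0$ satisfies*

$$\|y_k-Hs_k\|_*\le e_kh_k,\qquad |r_k^\top r_{k+1}|\le3e_kn_kn_{k+1},\tag{12}$$

$$n_k+n_{k+1}=O(h_k),\qquad u_k=(1+O(e_k))h_k^2.\tag{13}$$

*Moreover, $\Delta_{k+1}\le(1-c_1/\kappa)\Delta_k$ for an absolute constant $c_1>0$. Along a run, $\sum_k\zeta_k=O(\kappa\zeta)$ and $\alpha_k,\beta_k=O(1)$.*

*Proof.* Integrating the Hessian along the step gives $\|y_k-Hs_k\|\le\mu\zeta_k\|s_k\|$, hence the first bound in (12). By (9),

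$$(\forall s\in S_k)\qquad|r_{k+1}^\top s|\le\delta_kn_{k+1}\|s\|_H.\tag{14}$$

Taking $s=g_k$ gives the second bound in (12). Consequently

$$(1-3e_k)(n_k^2+n_{k+1}^2)\le\|y_k\|^2\le4h_k^2.$$

Taylor's formula at $x_{k+1}$ gives $u_k=-2r_{k+1}^\top s_k+(1+O(\zeta_k))h_k^2$. With (14), this proves (13).

It follows from (11) and (13) that $\mu\Delta_k\le n_k^2=O(u_k)$, which is the linear decrease. By (11) again, $\zeta_k\le2\zeta(1-c_1/\kappa)^{k/2}$ along a run. The bounds on $\alpha_k$ and $\beta_k$ follow from (13). ∎

**Lemma 2.** *If steps $k-1$ and $k$ are admissible, then $\|f_k\|_*=O(e_{k-1}+e_k)$. The first step of a run satisfies $\|f_0\|_*=O(e_0)$.*

*Proof.* Put $e=e_{k-1}+e_k$. By (6) and (7),

$$f_k=Hv_k+\frac{n_k}{u_k}y_k-\frac{n_k}{u_{k-1}}y_{k-1}.$$

Lemma 1 gives both $n_k=O(h_k)$ and $n_k=O(h_{k-1})$. Thus $\|f_k-Hw\|_*=O(e)$, where

$$w=\frac{g_k}{n_k}+\frac{n_k}{h_k^2}s_k-\frac{n_k}{h_{k-1}^2}s_{k-1}\in S_k.$$

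The vector $s_{k-1}$ lies in both $S_{k-1}$ and $S_k$. Using (12), and (14) at both steps,

$$s_{k-1}^\top Hs_k=s_{k-1}^\top(r_{k+1}-r_k)+O(eh_{k-1}h_k)=O(eh_{k-1}h_k).$$

So $s_{k-1}/h_{k-1}$ and $s_k/h_k$ form a nearly $H$-orthonormal basis of $S_k$. Next, (9), (12) and (13) give

$$\frac{g_k^\top Hs_k}{n_k}=-n_k+O(eh_k),\qquad \frac{g_k^\top Hs_{k-1}}{n_k}=n_k+O(eh_{k-1}).$$

The leading terms cancel in $w^\top Hs_k$ and in $w^\top Hs_{k-1}$, leaving $O(eh_k)$ and $O(eh_{k-1})$ respectively. Therefore $\|Hw\|_*=\|w\|_H=O(e)$. For $k=0$, the space $S_0$ is spanned by $s_0$, and the same computation applies without the terms of index $-1$. ∎

### B. Conservation law and proof of Theorem 1

For a complex number $z\notin\operatorname{spec}H$, let $R=(H-zI)^{-1}$ and

$$a_k=v_k^\top Rv_k,\qquad b_k=\beta_kv_k^\top Rv_{k+1},\qquad J_k=\beta_k^2a_ka_{k+1}-b_k^2-b_k.\tag{15}$$

At the start of a run we set $b_{-1}=J_{-1}=0$.

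**Lemma 3.** *In the setting of Lemma 2,*

$$(\alpha_k-z)a_k=1+b_{k-1}+b_k-v_k^\top Rf_k.\tag{16}$$

*If $\theta\in(0,1]$ and $|\lambda-z|\ge\theta\lambda$ for all $\lambda\in[\mu,1]$, then*

$$|J_k-J_{k-1}|=O\big(\kappa\theta^{-2}(e_{k-1}+e_k)\big).\tag{17}$$

*Proof.* Write $v=v_k$, $a=a_k$, $f=f_k$, $X=\beta_kv_{k+1}$ and $Y=\beta_{k-1}v_{k-1}$. By (7),

$$R(X+Y)=(\alpha_k-z)Rv-v+Rf.$$

Multiplying by $v^\top$ gives (16).

Let $\phi(w)=a\,w^\top Rw-(v^\top Rw)^2-v^\top Rw$. Then $J_k=\phi(X)$ and $J_{k-1}=\phi(Y)$. With $m=X-Y$,

$$\begin{aligned}J_k-J_{k-1}&=a\,m^\top R(X+Y)-(v^\top Rm)\big(v^\top R(X+Y)+1\big)\\&=-a\,m^\top v+\big[a\,m^\top Rf-(v^\top Rm)(v^\top Rf)\big].\end{aligned}\tag{18}$$

For real vectors, $|w^\top Rw'|\le\theta^{-1}\|w\|_*\|w'\|_*$, and $\|v\|_*^2\le\kappa$. By (12), $m^\top v=O(e_{k-1}+e_k)$, which handles the first term.

The bracket does not change when a multiple of $v$ is added to $m$. Inside it we may therefore replace $m$ by

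$$\tilde m=n_k\big(y_k/u_k+y_{k-1}/u_{k-1}\big).$$

Lemma 1 gives $\|\tilde m\|_*=O(1)$. The bracket is thus $O(\kappa\theta^{-2}\|f\|_*)$, and Lemma 2 concludes. ∎

The next lemma converts a bound on $J_k$ at two points into a rate. Let $\theta=\tau/8$, $z_-=(1-\theta)\mu$ and $z_+=1+\theta$. Both points satisfy the hypothesis of (17).

**Lemma 4.** *There is an absolute constant $c_2>0$ with the following property. Suppose that a run satisfies $e_k\le c_2\tau^2/\kappa$ and $J_k(z_\pm)\le1/4$ for all $k<K$. Then $\operatorname{spec}T\subset[(1-2\theta)\mu,1+2\theta]$. For every real polynomial $q$ of degree at most $k$ with $q(0)=1$,*

$$\Delta_k\le\|q(T)\|^2\Delta_0.\tag{19}$$

*In particular, (10) holds.*

*Proof.* By Lemma 1, $T$ is a bounded operator on $\ell^2$. Let $z\in\{z_-,z_+\}$. The matrix $R$ is definite. The $a_k$ are all positive at $z_-$ and all negative at $z_+$, and $|a_k|\ge1/2$.

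The Cauchy–Schwarz inequality and $J_k\le1/4$ give

$$b_k^2\le\beta_k^2a_ka_{k+1}\le(b_k+\tfrac12)^2.$$

Comparing the outer terms shows that $b_k\ge-1/4$. Hence

$$b_k+\tfrac12\ge\beta_k\sqrt{a_ka_{k+1}}.$$

Let $t$ be a finitely supported sequence, with $t_K=0$ if $K<\infty$. By (16),

$$\begin{aligned}t^\top(T-zI)t={}&\frac{t_0^2}{2a_0}+\sum_{k<K}\Big[\big(b_k+\tfrac12\big)\Big(\frac{t_k^2}{a_k}+\frac{t_{k+1}^2}{a_{k+1}}\Big)-2\beta_kt_kt_{k+1}\Big]\\&-\sum_{k<K}\frac{v_k^\top Rf_k}{a_k}\,t_k^2.\end{aligned}$$

The first term and every bracket are nonnegative at $z_-$ and nonpositive at $z_+$. For $c_2$ small, Cauchy–Schwarz and Lemma 2 give

$$|v_k^\top Rf_k/a_k|\le\sqrt{2/\theta}\,\|f_k\|_*\le\theta\mu.$$

This proves the spectral inclusion.

Now consider $Q(t)=\frac12t^\top Tt-n_0t_0$. In the variables $d_j=n_jt_j-n_{j+1}t_{j+1}$, definition (6) gives

$$Q(t)=\sum_{j<K}\Big(\frac{d_j^2}{2u_j}-d_j\Big).$$

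For $k\le K$, the minimum of $Q$ over sequences supported in $\{0,\dots,k-1\}$ is therefore

$$-\tfrac12\sum_{j<k}u_j=\Delta_k-\Delta_0.$$

Since $\Delta_k\to0$, the minimum over $\ell^2$ is $-\Delta_0$. It is attained at $t^*=n_0T^{-1}\mathbf 1_0$, where $(\mathbf 1_j)$ is the canonical basis.

As $T$ is tridiagonal, $t=t^*-q(T)t^*$ is supported in $\{0,\dots,k-1\}$. Thus

$$\Delta_k\le Q(t)-Q(t^*)=\tfrac12\|q(T)T^{1/2}t^*\|^2\le\|q(T)\|^2\Delta_0.$$

For $k>K$ we have $\Delta_k=0$, so (19) holds for all $k$.

Finally, $(1+2\theta)/(1-2\theta)\le1+\tau$. The normalized Chebyshev polynomial of the enclosing interval therefore has $\|q(T)\|\le2\rho_\tau^k$. ∎

*Proof of Theorem 1.* We have $e_k\le2E$, so all steps are admissible when $c$ is small. Lemma 1 gives $\sum_ke_k=O(E)$. Summing (17) from $J_{-1}=0$ gives $|J_k(z_\pm)|=O(\kappa E/\tau^2)$ for every $k$. For $c$ small, Lemma 4 applies. ∎

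### C. Proof of Theorem 2

Assume $E\le c/\kappa$. The preceding proof with $\tau=1$ gives (19) and $\operatorname{spec}T\subset[0,2]$. In particular, $0\le\alpha_k\le2$ and $0\le\beta_k\le1$. It remains to show that $\operatorname{spec}T$ lies within distance $d$ of $\operatorname{spec}H$.

Let $|z|=20$. Lemmas 2 and 3 give $v_k^\top Rf_k=O(E)$ and $J_k=O(\kappa E)$. Define $a_k^0,b_k^0,J_k^0$ as in (15), with $T$ in place of $H$ and $\mathbf 1_k$ in place of $v_k$. These basis vectors are orthonormal and satisfy (7) with zero defect. The algebraic identities (16) and (18) then hold without errors, and $J_k^0=0$.

All of $a_k,b_k,a_k^0,b_k^0$ have modulus at most $1/18$. Put $\bar a=\sup_{k<K}|a_k-a_k^0|$ and $\bar b=\sup_{k<K}|b_k-b_k^0|$. Subtracting the two versions of (16), and then those of (15), yields

$$18\bar a\le2\bar b+O(E),\qquad \bar b\le(\bar a+\bar b)/9+O(\kappa E).$$

Hence $\bar a=O(\kappa E)$. By Cauchy's formula, every real polynomial $q$ satisfies

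$$\|q(T)\mathbf 1_k\|^2\le\|q(H)v_k\|^2+O(\kappa E)\max_{|z|=20}|q(z)|^2.$$

Suppose that some $\lambda_0\in\operatorname{spec}T$ is at distance more than $d$ from $\operatorname{spec}H$. Take $q(\lambda)=(1-(\lambda-\lambda_0)^2/4)^j$. Columns of $q(T)$ whose indices differ by more than $4j$ have disjoint supports. Splitting the indices modulo $4j+1$ gives

$$1\le\|q(T)\|^2\le(4j+1)\Big[(1-d^2/4)^{2j}+O(\kappa E)\,122^{2j}\Big].$$

Choosing first $j$ large in terms of $d$, and then $E_0$ small, makes this impossible. ∎

### D. Proof of Theorem 3

Let $\chi=0$ in case (i) and $\chi=1$ in case (ii). In case (i), $\sigma$ denotes a small absolute multiple of $\tau/\kappa$, used only in the proof. Constants in $O'(\cdot)$ depend only on $\kappa,\tau,\sigma$. The constructions below are made for each $z\in\{z_-,z_+\}$.

**Step 1: the invariant as a function of the state.** Formula (15) reads $J_k=\mathcal J(r_k,r_{k+1},u_k)$, where

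$$\mathcal J(r,r',u)=\frac{(r^\top Rr)(r'^\top Rr')-(r^\top Rr')^2}{u^2}-\frac{r^\top Rr'}u.$$

Let $\mathcal U$ be the set of pairs $(r,p)$ of nonzero vectors with $|r^\top p|\le\|r\|\|p\|/2$. For $(r,p)\in\mathcal U$ and $\|\xi\|\le1/4$, put $D=[\,r+\|r\|\xi\mid p\,]$ and

$$s(r,p,\xi)=-D(D^\top HD)^{-1}D^\top(r+\chi\|r\|\xi),\qquad r^+(r,p,\xi)=r+Hs(r,p,\xi).$$

This is one step of the scheme on the quadratic with Hessian $H$. Define $W(r,p)=\mathcal J(r,r^+,\|s\|_H^2)$, with $s$ and $r^+$ evaluated at $\xi=0$. The function $W$ is unchanged by separate rescalings of $r$ and $p$.

Estimate (17) involves only two consecutive steps, whatever the memory at the first one. Applied to the quadratic with zero errors, it gives

$$W\big(r^+(r,p,0),s(r,p,0)\big)=W(r,p)\quad\text{whenever }r^+(r,p,0)\ne0.\tag{20}$$

For $\|r\|=\|p\|=1$, we have $D^\top HD\succeq\mu I/5$ and $\|s(r,p,0)\|_H\ge1$. The maps $s$, $r^+$ and $W$ are built from norms, bounded multilinear maps and the inverses of these two quantities. At such arguments, these maps and their first two derivatives are therefore $O'(1)$, independently of $N$.

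**Step 2: a martingale.** Set $\xi_k=\epsilon_k/n_k$, with $\xi_k=0$ if $r_k=0$. Call $k$ *regular* if

$$(r_k,s_{k-1})\in\mathcal U\quad\text{and}\quad\|r^+(r_k,s_{k-1},0)\|\ge\sigma n_k/4.$$

For regular $k$, let $\ell_k$ be the gradient at $\xi=0$ of

$$\xi\mapsto W\big(r^+(r_k,s_{k-1},\xi),\,s(r_k,s_{k-1},\xi)\big).$$

Otherwise let $\ell_k=0$. For regular $k$ and $\xi=0$, the two arguments of $W$ are orthogonal and have norms comparable to $n_k$. Thus $\ell_k=O'(1)$. It is also $\mathcal F_k$-measurable.

For $\eta>0$, let $\Omega_\eta$ be the event that, for both values of $z$,

$$\sum_k\|\xi_k\|^2\le\eta^2,\qquad \sup_n\Big|\sum_{k\le n}\ell_k^\top\xi_k\Big|\le\eta.$$

The inequalities of Markov and Doob give

$$\mathbb P(\Omega_\eta)\ge1-O'\Big(\eta^{-2}\sum_kC_k^2\Big).$$

It suffices to prove (10) on $\Omega_\eta$, for $\eta$ and $\zeta$ below a constant depending only on $\kappa,\tau,\sigma$. We work on this event from now on.

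**Step 3: stretches of regular steps.** Consider a step between points of $\mathcal L$ that uses the memory, with $(r_k,s_{k-1})\in\mathcal U$. In both cases its optimality condition gives

$$\|\Pi_k(r_k+\chi\epsilon_k+Hs_k)\|\le\mu\zeta_k\|s_k\|.$$

Hence $\|s_k-s(r_k,s_{k-1},\xi_k)\|\le\zeta_k\|s_k\|$, and

$$(r_{k+1},s_k)=(r^+,s)(r_k,s_{k-1},\xi_k)+O'(\zeta_kn_k).\tag{21}$$

Write $W_k=W(r_k,s_{k-1})$. If the step is admissible, (13) and (21) give $J_k=W_k+O'(e_k)$. If $k$ is regular, then (20), (21) and Taylor's formula give

$$W_{k+1}-W_k=\ell_k^\top\xi_k+O'(\|\xi_k\|^2+\zeta_k).$$

Suppose that steps $j,\dots,k$ belong to one run, with all $e_i=O'(\eta+\zeta)$, and that $j+1,\dots,k$ are regular. We use (17) once to pass from $J_j$ to $J_{j+1}$, and then sum the increments of $W$. By Lemma 1 and the definition of $\Omega_\eta$,

$$J_k=J_j+O'(\eta+\zeta),\tag{22}$$

uniformly in the length of the stretch.

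**Step 4: case (i).** All steps are admissible with $\delta_k=\|\xi_k\|$, and $J_0=O'(\eta+\zeta)$ by (17).

Let $1\le j<K$ be not regular. Since $r_j\perp s_{j-1}$, the pair $(r_j,s_{j-1})$ lies in $\mathcal U$, and (21) gives $n_{j+1}\le\sigma n_j$. Then $\beta_j=O(\sigma)$, and

$$|J_j|\le2(\beta_j\kappa/\theta)^2+\beta_j\kappa/\theta\le1/8$$

by the choice of $\sigma$. Applying (22) from the last non-regular index gives $J_k\le1/4$ for all $k$. Lemma 4 concludes.

**Step 5: case (ii).** Suppose $x_k\in\mathcal L$ and $r_k\neq0$. Then $\frac\mu2I\preceq A(x_k)\preceq2I$, and

$$-g_k^\top s_k=s_k^\top A(x_k)s_k\ge\|g_k\|^2/2,\qquad \|s_k\|\le2\kappa\|g_k\|.$$

For small $\eta$, it follows that $|\epsilon_k^\top s_k|\le\frac12s_k^\top A(x_k)s_k$. By majorization, $F\le F(x_k)$ on the segment $[x_k,x_{k+1}]$. By induction, all iterates lie in $\mathcal L$.

Since $g_k+A(x_k)s_k$ is orthogonal to the range of $D_k$, the projection of $r_{k+1}$ onto that range is $O'((\eta+\zeta)n_k)$. There are two possibilities.

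- If the memory is kept at iteration $k+1$, then $n_{k+1}\ge\sigma n_k/2$. Step $k$ is then admissible, with $e_k=O'(\eta+\zeta)$.
- If it is discarded, then $n_{k+1}\le2\sigma n_k$. Using (11), $n_k\le\frac32\|x_k-x^*\|$ and $\rho_\tau\ge\tau/6$, we obtain

$$\Delta_{k+1}\le36\sigma^2\kappa^2\Delta_k\le\tfrac14\rho_\tau^2\Delta_k.\tag{23}$$

Let $j$ be an iteration without memory, and suppose that the memory is kept at iterations $j+1,\dots,n$. Steps $j,\dots,n-1$ form the beginning of a run. By (21), the indices $j+1,\dots,n-1$ are regular. By (17) and (22), $J_k=O'(\eta+\zeta)$ for $j\le k<n$.

For the analysis only, continue this run from $x_n$ with noise-free steps (3). By (17) and Lemma 1, the continuation changes $J$ by $O'(\eta+\zeta)$. Lemma 4 then gives

$$\Delta_n\le4\rho_\tau^{2(n-j)}\Delta_j.$$

If the memory is discarded at iteration $n+1$, then (23) gives $\Delta_{n+1}\le\rho_\tau^{2(n+1-j)}\Delta_j$. Multiplying these bounds over successive runs proves (10). ∎

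### E. Proof of Proposition 1

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $H=\operatorname{diag}(\mu,L)$. Set

$$\omega=\frac{\kappa-1}{\kappa+1},\qquad \cos\varphi=\frac1{\sqrt{2-\omega^2}},\qquad \varrho=\omega\cos\varphi.$$

Then $1+\varrho^2=2\cos^2\varphi$ and $\varrho^2=(\kappa-1)^2/(\kappa^2+6\kappa+1)$. Define

$$r_k=\varrho^k\big(\mathrm e^{ik\varphi},\mathrm e^{ik(\pi-\varphi)}\big),\qquad \bar x_k=H^{-1}r_k,\qquad \bar s_k=\bar x_{k+1}-\bar x_k.$$

The real inner products of $r_{k+1}$ with $r_k$, $\bar s_k$ and $\bar s_k+\bar s_{k-1}$ are proportional to

$$\cos\varphi+\cos(\pi-\varphi),\qquad \varrho-\omega\cos\varphi,\qquad \varrho^2-\cos2\varphi$$

respectively. All three vanish.

Coordinatewise, $r_{k+1}+\varrho^2r_{k-1}=\pm2\varrho\cos\varphi\;r_k$, with the plus sign in the first coordinate. This gives

$$\bar s_k=\varrho^2\bar s_{k-1}-\frac{4\cos^2\varphi}{L+\mu}\,r_k.$$

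So, for $k\ge1$, the point $\bar x_{k+1}$ is the exact memory gradient update of $\bar x_k$ for $\frac12x^\top Hx$. The objective is multiplied by $\varrho^2$ at each step.

It remains to reach this orbit from an empty memory. Take a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\Gamma\ge1$, put $\psi(x)=\psi_0\big(\Gamma^{-1}\log(\|x\|/(2\|\bar x_1\|))\big)$, with $\psi(0)=0$, and

$$F(x)=\tfrac12(1-\psi(x))\,x^\top Hx+\tfrac L2\,\psi(x)\|x-\bar x_1\|^2.$$

The first and second derivatives of $\psi$ are $O(1/(\Gamma\|x\|))$ and $O(1/(\Gamma\|x\|^2))$, and they vanish for $\|x\|\le2\|\bar x_1\|$. Hence

$$\nabla^2F=(1-\psi)H+\psi LI+O(L/\Gamma).$$

For large $\Gamma$ this gives the required Hessian bounds, and Assumption 1 holds with $x^*=0$.

Start from $x_0=\bar x_1-t\bar s_0$, with $t$ so large that $\psi=1$ near $x_0$. The initial gradient is parallel to $\bar s_0$, and $\nabla F(\bar x_1)=r_1\perp\bar s_0$. The first step therefore ends at $\bar x_1$, with memory $t\bar s_0$. Since $\|\bar x_k\|\le\|\bar x_1\|$ for $k\ge1$, strict convexity gives $x_k=\bar x_k$ for all $k\ge1$. ∎

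## V. Application to eigenvalue computation

### A. Problem statement

Let $G$, $B$ and $P$ be symmetric positive definite matrices, with $P$ a preconditioner. Let $\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $Gw=\lambda Bw$, and let $\mathcal R(w)=w^\top Gw/w^\top Bw$. LOPCG [10] takes for $w_{k+1}$ a minimizer of $\mathcal R$ over

$$\operatorname{span}\{w_k,\ P(G-\mathcal R(w_k)B)w_k,\ w_{k-1}\},\qquad w_{-1}=0.$$

Let $\kappa(PG)$ be the ratio of the extreme eigenvalues of $PG$. The convergence factor predicted in [10] is

$$\bar\rho=\frac{1-\sqrt\nu}{1+\sqrt\nu},\qquad \nu=\frac{1-\lambda_1/\lambda_2}{\kappa(PG)}.$$

### B. Convergence rate

**Corollary 1.** *Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $P(G-\lambda_1B)$. For every $\tau\in(0,1]$ there is $\vartheta>0$, depending on $G,B,P,\tau$, such that $\mathcal R(w_0)\le\lambda_1+\vartheta$ implies*

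$$(\forall k\in\mathbb N)\qquad \mathcal R(w_k)-\lambda_1\le4\rho_\tau^{2k}\big(\mathcal R(w_0)-\lambda_1\big).$$

*For $\tau$ small enough, $\rho_\tau\le\bar\rho$.*

*Proof.* The change of variables $w=P^{1/2}\tilde w$ reduces the first claim to $P=I$. Let $w^*$ be a unit eigenvector for $\lambda_1$. Define $F(x)=\mathcal R(w^*+x)$ for $x\perp w^*$. Its Hessian at $x^*=0$ is a positive multiple of the restriction of $G-\lambda_1B$ to $\{w^*\}^\perp$, so it has condition number $\kappa$.

For $\lambda>\lambda_1$ close to $\lambda_1$, the form $G-\lambda B$ is positive definite on $\{w^*\}^\perp$. The set $\{F\le\lambda\}$ is then an ellipsoid, which shrinks to $\{0\}$ as $\lambda\downarrow\lambda_1$. So Assumption 1 holds, and $\zeta\to0$ with $\vartheta$.

Moreover, no nonzero $w$ with $\mathcal R(w)\le\lambda$ is orthogonal to $w^*$. Since $\mathcal R(w_k)$ is nonincreasing, we can normalize $w_k=w^*+x_k$.

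The residual $(G-\mathcal R(w_k)B)w_k$ is proportional to $\nabla\mathcal R(w_k)$, which is orthogonal to $w_k$. The trial space therefore meets the hyperplane $w^{*\top}w=1$ in $w_k+\operatorname{span}\{g_k,s_{k-1}\}$, where

$$g_k=\nabla\mathcal R(w_k)-\big(w^{*\top}\nabla\mathcal R(w_k)\big)w_k=(I+x_kx_k^\top)\nabla F(x_k).$$

Thus LOPCG is scheme (3), and it satisfies Assumption 2 with $\delta_k=\|x_k\|^2\le4\Delta_k/\mu$. By Lemma 1, $\sum_k\delta_k=O(\kappa\Delta_0/\mu)$. Hence $E\to0$ with $\vartheta$, and Theorem 1 applies.

For the last claim, return to the original variables. Write $c'G^{-1}\preceq P\preceq c''G^{-1}$ with $c''/c'=\kappa(PG)$. By the min-max principle, the $j$-th eigenvalue of $P(G-\lambda_1B)$ lies between $c'(1-\lambda_1/\lambda_j)$ and $c''(1-\lambda_1/\lambda_j)$. Therefore $\kappa\le(1-\lambda_1/\lambda_N)/\nu<1/\nu$, and $(1+\tau)\kappa\le1/\nu$ for small $\tau$. ∎

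## VI. Conclusion

Started near a nondegenerate minimizer, the memory gradient method with accurate plane searches satisfies the CG bound at all iterations without restarts, up to an arbitrarily small enlargement of the condition number. A conservation law accounts for this stability, for its persistence under small square-summable centered noise, and for the local rate of LOPCG. The same law means that early errors are never forgotten, and a distant start can indeed lose the acceleration. The rate of S3MG with a single loose majorant, vanishing stepsizes and a constant noise level is not settled here.
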